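# Compression Does Not Imply Learning Discrete Distributions, Assuming Φ-Hiding

Claude

*Autonomous unpublished manuscript*

## Abstract

Naor and Servedio showed, assuming one-way functions, that Occam's Razor has no strong converse in the distribution learning model of Kearns et al. We show that under the Φ-hiding assumption the razor itself fails in this model, when compression means lossless coding of the sample.

For every constant $\delta>0$ we construct a class of distributions over $\{0,1\}^n$ with polynomial-size generators and evaluators and with entropy $H\le n^\delta$. Any $m$ examples can be encoded in $mH+n$ bits, and both encoding and decoding take polynomial time. Under Φ-hiding, no polynomial-time algorithm with constant confidence learns this class with a generator to Kullback-Leibler error $O(\log n)$, or with an evaluator to error $o(n)$.

The razor also fails quantitatively among efficiently learnable classes. Under the same assumption, Servedio's gap between one example for unbounded learners and essentially $1/\epsilon$ examples for efficient learners widens to essentially $1/\epsilon^a$, for any integer $a\ge2$. This holds for a class whose samples can be efficiently coded within $2n$ bits of their entropy.

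## 1 Introduction

In the PAC model, efficient learning and efficient compression are equivalent. Compression implies learning by Occam's Razor [1], and learning implies compression by boosting [16]. Naor [14] and Servedio [17] proved from one-way functions that the second implication has no strong analogue for learning discrete distributions. This paper asks how far that separation extends. Under a number-theoretic assumption, we show that the first implication fails as well.

### 1.1 Background

In the model of Kearns et al. [10], a learner receives independent draws from an unknown distribution over $\{0,1\}^n$. It must output either a *generator*, which samples a nearby distribution, or an *evaluator*, which computes the probabilities of one.

A natural measure of compression in this setting is *redundancy*: the expected length of the encoded sample minus the entropy of the sample. If computation is free, redundancy $r$ for all sample sizes implies learning to error $\epsilon$ from $O(r/\epsilon)$ examples (see [21] and Section 2). We ask whether an efficient code of small redundancy gives an efficient learner. For the PAC model the answer is yes, and the code need not contain a hypothesis. A code that shortens the labels distinguishes them from random labels, and Vadhan [19] showed that this suffices for learning.

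Both cryptographic lower bounds of [17] are consistent with a positive answer. The bound on hypothesis size works by making the labels incompressible. The bound on computational sample complexity uses a class with only $n$ hidden label bits. That class has an efficient code of redundancy $O(n)$, and its lower bound of essentially $1/\epsilon$ is within what the razor allows.

The survey of Goldberg, Nanashima and Oliveira [6] treats reductions between efficient coding and learning. Positive results are known for codes of special forms. Hirahara and Nanashima [7] characterize efficient sequence extrapolation by prequential compression, and Mazor, Morgan and Pass [13] convert monotone codes into next-bit predictors.

The closest negative result we know is also in [13]. Assuming one-way functions, it gives a distribution with an optimal efficient code and no good efficient next-bit predictor. That distribution is a pseudorandom string followed by its seed, so it has an immediate generator and evaluator. The obstacle there is the left-to-right form of the hypothesis.

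### 1.2 Our Contributions

Our separation holds for generators and evaluators of every form. It uses a stronger assumption than [13] or [17], the Φ-hiding assumption of Cachin, Micali and Stadler [2].

Section 3 is a warmup. It shows unconditionally that efficient compression does imply learning when an example is a draw from a known distribution followed by one label bit. The classes of [17] have this form, apart from a constant prefix, so a different kind of construction is needed.

Section 4 contains the main result. We define a class with an efficient code of redundancy at most $n$, however large the sample is. After the first example, the code spends at most $n^\delta$ bits per example. Under Φ-hiding, a polynomial-time learner with constant confidence cannot guarantee an evaluator that spends $o(n)$ bits per example. It cannot learn a generator either.

Section 5 returns to the setting of [17], where every class is efficiently learnable. For each integer $a\ge 2$ we give a class of redundancy at most $2n$ that an unbounded algorithm learns from one example. Under Φ-hiding its computational sample complexity is essentially $1/\epsilon^a$. Making a class learnable by rarely revealing a secret follows Decatur, Goldreich and Ron [4]. The new feature is that the gap coexists with a nearly optimal efficient code.

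Our examples are RSA roots of a fixed element. We compress them with Shamir's method for combining roots [18], and we rule out generators with the prefix method of Hohenberger and Waters [8]. Signatures were used against generators by Naor [14], whose class remains learnable with an evaluator.

Evaluators are the main difficulty, because a root can be checked by raising it to a power. We hide one exponent for which there are exponentially many roots. An evaluator that is generous to real examples must be equally generous to these roots, and then its weights sum to more than one. This uses the lossiness of RSA [11], in the manner of an all-but-one function [15]. Kakvi and Kiltz [9] used the same hidden non-uniqueness in their analysis of RSA signatures.

## 2 Preliminaries

Logarithms are base 2. We write $D[z]$ for the weight of $z$ under $D$, $H(D)$ for the entropy of $D$, and
$$KL(D\|Q)=\sum_z D[z]\log\frac{D[z]}{Q[z]}.$$
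We use standard facts about these quantities from [3]. A function is *negligible* if it is eventually smaller than every inverse polynomial.

**Definition 1** *A circuit $G$ is an $\epsilon$-good generator for $D$ if its output distribution $Q$ on uniform inputs satisfies $KL(D\|Q)\le\epsilon$. A circuit $E$ that outputs nonnegative numbers in binary is an $\epsilon$-good evaluator for $D$ if $\sum_zE[z]\le1$ and $KL(D\|E)\le\epsilon$. A $0$-good circuit is called exact.*

The usual definition requires total weight exactly one. Allowing less only strengthens our lower bounds, and the evaluators in our upper bounds have total weight one. A class *has polynomial-size generators (evaluators)* if each member has an exact one of size $\mathrm{poly}(n)$.

**Definition 2** *An algorithm learns a class $\mathcal D_n$ with a generator (evaluator) if, given $\epsilon>0$ and independent draws from any $D\in\mathcal D_n$, it outputs an $\epsilon$-good generator (evaluator) with probability at least $9/10$. It is efficient if it runs in time $\mathrm{poly}(n,1/\epsilon)$. Its sample complexity is the largest number of draws it makes.*

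Nothing is required of the output on an unsuccessful run. In particular, its weights may sum to more than one.

**Definition 3** *An efficient code is a pair of deterministic polynomial-time algorithms $Enc$ and $Dec$. For each $n$ and $m$, $Enc$ maps $(\{0,1\}^n)^m$ injectively into a prefix-free set, and $Dec(1^n,1^m,\cdot)$ inverts this map. The redundancy of the code on $\mathcal D_n$ is*
$$r(n,m)=\sup_{D\in\mathcal D_n}\Big(\mathbf E_{S\sim D^m}|Enc(S)|-mH(D)\Big).$$

To see the razor for unbounded learners, let $Q[S]$ be proportional to $2^{-|Enc(S)|}$. Kraft's inequality gives $KL(D^m\|Q)\le r(n,m)$. Choose $i\le m$ at random and draw $i-1$ examples. By the chain rule and Markov's inequality, the conditional law under $Q$ of the next example has error at most $10r(n,m)/m$ with probability at least $9/10$.

## 3 Occam's Razor for One-Bit Labels

The following theorem adapts the hybrid and boosting arguments of [12, 19, 20]. It is not used later.

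**Theorem 4** *Suppose every $D\in\mathcal D_n$ is a distribution of pairs $(x,b)$, where $b$ is a bit and $x$ has a fixed distribution $\mu_n$ whose exact generator and evaluator can be built in polynomial time. Suppose $\mathcal D_n$ has an efficient code of redundancy at most $\mathrm{poly}(n)\,m^{1-\gamma}$ for a constant $\gamma>0$. Then $\mathcal D_n$ is efficiently learnable with either a generator or an evaluator.*

**Proof:** Assume $\epsilon\le1$, and fix $m=\mathrm{poly}(n,1/\epsilon)$ with $r(n,m)\le\epsilon m/2$. Let $L$ be a polynomial bound on the codeword length. Choose an inverse polynomial $\theta$, a power of two, such that $B=L+\log(1/\theta)$ satisfies $\theta B\le\epsilon/8$.

Write $p(x)=\Pr_D[b=1\mid x]$. The learner maintains a circuit $q$ with values in $[\theta,1-\theta]$, initially the constant $1/2$. Let $D_q$ draw $x$ from $\mu_n$ and label it 1 with probability $q(x)$. Define
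$$Z(z_1,\dots,z_m)=\sum_{i}\log\frac1{D_q[z_i]}-|Enc(z_1,\dots,z_m)|.$$
Under $D_q^m$ the mean of $Z$ is at most 0, by the source coding theorem. If $KL(D\|D_q)>\epsilon$, its mean under $D^m$ is at least $\epsilon m/2$.

Choose a position $i$ at random. Fill the earlier positions from $D$ and the later ones from $D_q$. Let $g(x)$ be the value of $Z$ with $(x,1)$ in position $i$, minus its value with $(x,0)$ there. Then $|g|\le B$. Call $\mathbf E_x[(p(x)-q(x))g(x)]$ the *correlation* of $g$. It equals $\mathbf E_D[(b-q(x))g(x)]$, so it can be estimated from examples.

If $KL(D\|D_q)>\epsilon$, telescoping over $i$ shows that the mean correlation is at least $\epsilon/2$. A random $g$ then has correlation at least $3\epsilon/8$ with probability at least $\epsilon/(8B)$. The learner tries polynomially many functions $g$ and estimates each correlation to within $\epsilon/16$. If no estimate reaches $5\epsilon/16$, it outputs $D_q$, which with high probability is $\epsilon$-good.

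Otherwise it has found a $g$ of correlation at least $\epsilon/4$. It replaces $q$ by $q+\epsilon g/(8B^2)$, clipped to $[\theta,1-\theta]$. Let $\bar p$ be $p$ clipped to the same interval. Since $\mathbf E[(\bar p-q)g]\ge\epsilon/8$, the update lowers $\mathbf E[(\bar p-q)^2]$ by at least $\epsilon^2/(64B^2)$. Arithmetic with $O(\log(B/\epsilon))$ bits of precision preserves half of this decrease.

There are therefore $O(B^2/\epsilon^2)$ rounds, and polynomially many trials and examples keep the total failure probability below $1/10$. Each new circuit uses the old circuit once and $Enc$ twice, so the final circuit has polynomial size. ■

## 4 No Occam's Razor in General

In this section $\lambda$ is a security parameter and $\varphi$ is Euler's function. We use Φ-hiding in the form studied in [11].

**Assumption 5 (Φ-hiding)** *There are a constant $0<c<1/4$ and probabilistic polynomial-time algorithms $Mod_0$ and $Mod_1$, which output $\lambda$-bit RSA moduli, with the following properties. Let $e$ be a uniformly random prime of length $\ell=\lfloor c\lambda\rfloor$, let $N_0=Mod_0(1^\lambda)$, and let $N_1=Mod_1(1^\lambda,e)$.*

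- *Except with negligible probability, $e$ divides $\varphi(N_1)$ and $e^2$ does not.*
- *The pairs $(e,N_0)$ and $(e,N_1)$ are polynomial-time indistinguishable.*

### 4.1 A Compressible Class That Cannot Be Learned

Fix an integer $s\ge4$, and put $h=\lfloor\ell/4\rfloor$ and $k=\lambda^s$. Let $V$ be the set of nonempty binary strings of length at most $h$. We identify its members with distinct vectors in $\mathbb F_2^{h+1}$.

A *prime table* is an $\mathbb F_2$-affine map $f$ from $\mathbb F_2^{h+1}$ to strings of length $\ell^2(\ell-1)$. We read $f(u)$ as a list of $\ell^2$ integers in $[2^{\ell-1},2^\ell)$. Let $e_u$ be the first prime in this list, or 1 if there is none. Let $P_u$ be the product of $e_v$ over the nonempty prefixes $v$ of $u$, including $u$ itself.

A *key* is a triple $K=(N,f,y)$. Here $N$ is a $\lambda$-bit modulus, $f$ is a prime table, and $y$ belongs to the group $\Gamma=(\mathbb Z_N^*)^k$. The key is *admissible* if the numbers $e_u$, $u\in V$, are distinct primes and none divides the order of $y$. When $A$ is coprime to that order, $y^{1/A}$ denotes the unique $A$-th root of $y$ in the cyclic group $\langle y\rangle$. The full group $\Gamma$ may contain other $A$-th roots.

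For an admissible key $K$, let $ROOT_K$ be the uniform distribution on the $2^h$ strings
$$\big(K,\;x,\;y^{1/P_x}\big),\qquad x\in\{0,1\}^h.$$
A prime table takes $O(\lambda^4)$ bits, so these strings have length
$$n=|K|+h+k\lambda=(2+o(1))k\lambda.$$
Let $\mathcal{ROOT}_n$ be the class of all such distributions. We consider only these lengths $n$; the others can be filled by padding.

A *random key* has $N=Mod_0(1^\lambda)$, an independent uniform $f$, and a uniform $y\in\Gamma$. Claim 8 below shows that it is admissible except with negligible probability.

**Theorem 6** *Parts (1) and (2) hold unconditionally. Parts (3) and (4) hold under Assumption 5, for every $\mathrm{poly}(n)$-time algorithm $A$ that receives draws from the target.*

1. *The class $\mathcal{ROOT}_n$ has polynomial-size generators and evaluators, and every member has entropy $h\le n^{1/s}$. An unbounded algorithm learns the class exactly from one example.*
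2. *There is an efficient code that encodes any $m$ examples from any member in at most $mh+n$ bits.*
3. *Let $d$ be a constant and $K$ a random key. The probability that $A$ outputs a $(d\log n)$-good generator for $ROOT_K$ is negligible.*
4. *Let $0<p\le1$ be a constant. For all large $\lambda$ there is a target in $\mathcal{ROOT}_n$ for which $A$ outputs a $(pcn/3)$-good evaluator with probability less than $p$.*

**Proof:** For part (1), suppose we know $K$ and $\varphi(N)$. Given $x$, compute the largest divisor $M$ of $\varphi(N)$ that is coprime to $P_x$. The order of $y$ divides $M$. Hence raising $y$ to the inverse of $P_x$ modulo $M$ gives $y^{1/P_x}$. An exact generator and evaluator can thus be built in polynomial time from $K$ and $\varphi(N)$. An unbounded learner reads $K$ from one example and factors $N$.

For part (2), suppose we have $\alpha=y^{1/A_1}$ and $\beta=y^{1/A_2}$. Euclid's algorithm gives integers with $a_1A_1+a_2A_2=\gcd(A_1,A_2)$, and then
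$$\alpha^{a_2}\beta^{a_1}=y^{1/\mathrm{lcm}(A_1,A_2)}.$$
This computation does not use $\varphi(N)$. Given examples with indices $x_1,\dots,x_m$, the encoder repeats it to obtain $\tau=y^{1/L}$, where $L=\mathrm{lcm}(P_{x_1},\dots,P_{x_m})$. It outputs
$$(0,\;K,\;\tau,\;x_1,\dots,x_m).$$
The decoder computes $L$ and recovers the $i$-th root as $\tau^{L/P_{x_i}}$. All exponents have $O(mh\ell)$ bits, so both algorithms run in polynomial time. The codeword has length $1+n+(m-1)h\le mh+n$.

On an arbitrary input, the encoder tries this procedure and checks the result by decoding it. If anything fails, it outputs 1 followed by the input. For fixed $n$ and $m$ the first bit determines the length, so the code is prefix-free.

Parts (3) and (4) are proved in the next three subsections.

#### 4.1.1 Planting a prime

Both reductions place the prime from a Φ-hiding challenge at a chosen position $u^*\in V$ of the table. The following algorithm receives the challenge $(e,N)$, strings $x_1,\dots,x_m\in\{0,1\}^h$, and a position $u^*$ that is not a prefix of any $x_i$.

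**Algorithm Plant:**

1. Choose a uniformly random prime table $f$. Change its constant term so that the first prime in the list $f(u^*)$ becomes $e$ and the rest of that list is unchanged. If the list has no prime, leave $f$ unchanged and abort.
2. Let $T$ consist of the nonempty prefixes of the $x_i$ and the nonempty proper prefixes of $u^*$. Put $W=e\prod_{u\in T}e_u$. Choose $z\in\Gamma$ uniformly and set
$$y=z^W,\qquad \sigma_i=z^{W/P_{x_i}},\qquad \omega=z^{W/P_{u^*}}.$$
3. Output the key $K=(N,f,y)$, the examples $(K,x_i,\sigma_i)$, and the *secret root* $\omega$.

**Lemma 7** *Fix $x_1,\dots,x_m$ and $u^*$, and run Plant on $(e,N_b)$ with $b\in\{0,1\}$. The following hold up to negligible statistical error.*

- *(a) The key is admissible and $\sigma_i=y^{1/P_{x_i}}$ for all $i$. The distribution of $K$ does not depend on $x_1,\dots,x_m$.*
- *(b) If $b=0$, then $K$ is a random key, whatever $u^*$ is, and $\omega=y^{1/P_{u^*}}$.*
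- *(c) If $b=1$, then given $K$ and the examples, $\omega$ is uniform on a set of size at least $2^{k(\ell-1)}$.*

The proof uses the following claim, which is proved in Appendix A.

**Claim 8** *After step 1 the table $f$ is uniform, and if $b=0$ it is independent of $N$. Except with negligible probability, Plant does not abort, the $e_u$ are distinct primes, no $e_u$ with $u\ne u^*$ divides $\varphi(N)$, and $e$ divides $\varphi(N)$ exactly $b$ times.*

**Proof of Lemma 7:** Condition on values of $e$, $N$ and $f$ with the properties in Claim 8. Their choice does not involve the $x_i$.

The order of $z^e$ divides $\varphi(N)/e^b$, so it is coprime to every $e_u$. Since $y$ is $z^e$ raised to a product of such primes, $\langle y\rangle=\langle z^e\rangle$. Thus $K$ is admissible. Each $\sigma_i$ is a power of $z^e$ and satisfies $\sigma_i^{P_{x_i}}=y$, so $\sigma_i=y^{1/P_{x_i}}$.

Since $u^*\notin T$, the exponent $W/P_{u^*}$ is a product of primes $e_u$ with $u\neq u^*$. It is therefore coprime to $\varphi(N)$. Hence $\omega$ is uniform in $\Gamma$, and
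$$y=\omega^{P_{u^*}}.$$
This description of $y$ does not involve the $x_i$, which completes (a).

If $b=0$, raising to the power $P_{u^*}$ permutes $\Gamma$. Then $y$ is uniform and $\omega$ is its only $P_{u^*}$-th root. Together with the first sentence of Claim 8, this gives (b).

If $b=1$, then $\mathbb Z_N^*$ has an element of order $e$. The kernel of the same power map on $\Gamma$ therefore has size at least $e^k\ge2^{k(\ell-1)}$. Given $y$, the element $\omega$ is uniform on a coset of this kernel. By (a) the examples are determined by $K$ and the $x_i$, so they give no further information about $\omega$. (Lemma 7) ■

In both reductions, $m\ge1$ is a polynomial bound on the number of draws made by $A$. We stop $A$ if it exceeds its time bound. The reduction outputs 0 if this happens, if Plant aborts, or if the output of $A$ is malformed.

#### 4.1.2 Learning with a generator

Call a point in the support of $ROOT_K$ *fresh* if its index is not among the indices $x_1,\dots,x_m$ of the examples. Let $\eta$ be the probability that one draw from the hypothesis of $A$ is fresh. This probability is over a random key, the run of $A$, and the draw. We show that $\eta$ is negligible.

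**Algorithm B**, on input $(e,N)$:

1. Choose $x_1,\dots,x_m$ uniformly. Let $F$ be the set of $u\in V$ such that $u$ is not a prefix of any $x_i$, but $u$ without its last bit is. Choose $u^*\in F$ uniformly.
2. Run Plant, run $A$ on the resulting examples, and take one draw from its hypothesis.
3. Output 1 if the draw has the form $(K,x,\sigma)$, where $u^*$ is a prefix of $x$ and $\sigma^{P_x/P_{u^*}}=\omega$. Otherwise output 0.

For large $\lambda$ we have $m<2^h$, so $F$ is nonempty. Flipping the last bit of a member of $F$ gives a prefix of some $x_i$, so $|F|\le mh$.

Suppose $b=0$. By Lemma 7, up to negligible error, the learner sees correct examples for a random key, and $u^*$ is uniform in $F$ given its view. The index of every fresh point has a prefix in $F$. If the draw is fresh and this prefix is $u^*$, then $\sigma^{P_x/P_{u^*}}=y^{1/P_{u^*}}=\omega$. Thus B outputs 1 with probability at least $\eta/(mh)$, less a negligible term.

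Suppose $b=1$. The element compared with $\omega$ is computed from $K$, the examples, $u^*$ and independent coins. By Lemma 7(c), B outputs 1 with negligible probability. Assumption 5 now implies that $\eta$ is negligible.

For large $\lambda$ the fresh points have weight at least $1/2$ under $ROOT_K$. If a generator gives them weight $w$, the data processing inequality shows that its error is at least $\frac12\log(1/w)-1$. A $(d\log n)$-good generator therefore has $w\ge1/(4n^{2d})$. So $A$ outputs one with probability at most $4n^{2d}\eta$, which proves part (3).

#### 4.1.3 Learning with an evaluator

Suppose part (4) is false. Then for infinitely many $\lambda$, and every target, $A$ outputs a $(pcn/3)$-good evaluator with probability at least $p$. We consider only these $\lambda$. Fix a rational $\nu$ with $2p/3<\nu<p$, and put
$$\kappa=k(\ell-1)-\lambda=(c/2+o(1))\,n.$$
Given a circuit $E$, call a string *light* if $E$ assigns it weight less than $2^{-\kappa}$, and *heavy* otherwise.

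The reduction cannot check whether the weights of $E$ sum to at most one. Instead it checks whether $E$ treats the secret root differently from real examples.

**Algorithm C**, on input $(e,N)$:

1. Choose $x_1,\dots,x_{m+\lambda}$ and $x^*$ independently and uniformly from $\{0,1\}^h$. If $x^*$ equals some $x_i$, output 0.
2. Run Plant with these $m+\lambda$ indices and $u^*=x^*$. Run $A$ on the first $m$ examples, and let $E$ be its hypothesis.
3. Output 1 if at most $\nu\lambda$ of the other $\lambda$ examples are light and $(K,x^*,\omega)$ is light. Otherwise output 0.

Step 1 stops with negligible probability. Hence by Lemma 7(a), for either value of $b$ and up to negligible error, the examples are independent draws from $ROOT_K$ given $K$.

Suppose $b=0$. By Lemma 7(b), again up to negligible error, $(K,x^*,\omega)$ is one more independent draw from $ROOT_K$. The $\lambda+1$ strings tested in step 3 are therefore exchangeable given $E$. For C to output 1, at most $\nu\lambda+1$ of them must be light, and the last must be one of those. By symmetry,
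$$\Pr[\text{C outputs }1\mid b=0]\le\frac{\nu\lambda+1}{\lambda+1}+o(1)=\nu+o(1).\tag{1}$$

Suppose $b=1$. The planted key is admissible, so $E$ is $(pcn/3)$-good with probability at least $p-o(1)$. For such an $E$, the quantity $\log(1/E[z])$ is nonnegative, and its mean under $ROOT_K$ is at most $h+pcn/3$. By Markov's inequality a draw from $ROOT_K$ is light with probability at most
$$\frac{h+pcn/3}{\kappa}=\frac{2p}{3}+o(1).$$
By Hoeffding's inequality, the first condition of step 3 then holds with probability $1-o(1)$.

A good evaluator has total weight at most one, so it has at most $2^\kappa$ heavy strings. By Lemma 7(c), given $K$, $x^*$, the examples and $E$, the secret root is uniform on at least $2^{\kappa+\lambda}$ values. So the probability that $E$ is good and $(K,x^*,\omega)$ is heavy is negligible. Therefore
$$\Pr[\text{C outputs }1\mid b=1]\ge p-o(1).\tag{2}$$
Since $\nu<p$, inequalities (1) and (2) contradict Assumption 5. This proves part (4). (Theorem 6) ■

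Some hypotheses, such as next-bit predictors, are normalized by construction. For these the conclusion is stronger.

**Corollary 9** *Suppose Assumption 5 holds, and let $A$ be a polynomial-time algorithm whose output is always an evaluator of total weight at most one. Run $A$ on $ROOT_K$ for a random key. Except with negligible probability, its hypothesis gives a new example weight less than $2^{-\kappa}$, where $\kappa=(c/2+o(1))n$.*

**Proof:** Change step 3 of Algorithm C to output 1 exactly when $(K,x^*,\omega)$ is heavy. By Lemma 7(c) this has negligible probability when $b=1$. By Assumption 5 the same holds when $b=0$, and in that case the string is a new example for a random key. ■

## 5 Computational Sample Complexity

We now make the class efficiently learnable while keeping its redundancy small. Fix an integer $a\ge2$. For an admissible key $K$ and $t\in\{1,\dots,\lambda\}$, the distribution $RARE_{K,t}$ outputs a tuple $(K,t,j,w)$.

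The index $j$ takes each value in $\{1,\dots,a\lambda\}$ with probability $2^{-j}$, and the value 0 with the remaining probability $2^{-a\lambda}$. The string $w$ has $h+k\lambda$ bits and is chosen as follows:

- if $j=t$, then $w=(x,y^{1/P_x})$ for a uniform $x\in\{0,1\}^h$;
- if $j=at$, then $w$ is $\varphi(N)$, padded with zeros;
- otherwise $w$ is all zeros.

In this section $n$ is the length of these tuples, which exceeds the earlier length by $O(\log\lambda)$. Let $\mathcal{RARE}_n$ be the resulting class.

**Theorem 10** *Parts (1)–(3) hold unconditionally, and part (4) holds under Assumption 5. Each statement about learning applies to both generators and evaluators.*

1. *The class $\mathcal{RARE}_n$ has polynomial-size generators and evaluators. An unbounded algorithm learns it exactly from one example.*
2. *It has an efficient code of redundancy at most $2n$ for every sample size.*
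3. *For $\epsilon\le1$ it is efficiently learnable from $O((n/\epsilon)^a)$ examples.*
4. *For any constants $d,\gamma>0$, no efficient learner for it has sample complexity at most $n^d/\epsilon^{a-\gamma}$.*

**Proof:** Part (1) follows as in Theorem 6.

For part (2), the encoder writes a header of at most $2n$ bits. It contains the flag bit, $K$, $t$, the combined root of the examples with $j=t$, and $\varphi(N)$. A field is filled with zeros if the sample does not supply it. The encoder then writes each index $j\ge1$ as $1^{j-1}0$ and the index 0 as $1^{a\lambda}$, appending $x$ when $j=t$. An example $z$ takes exactly $\log(1/RARE_{K,t}[z])$ bits, so the redundancy is the length of the header. Other inputs are handled as in Theorem 6.

For part (3), the learner reads $K$ and $t$ from one example. If $2^t\ge2n/\epsilon$, it outputs the distribution that agrees with the target except that $w$ is uniform when $j\in\{t,at\}$. The error is at most $(2^{-t}+2^{-at})n\le\epsilon$. Otherwise it draws $3\cdot2^{at}\le3(2n/\epsilon)^a$ examples. With probability more than $9/10$ one of them reveals $\varphi(N)$, and the learner outputs an exact hypothesis.

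For part (4), suppose $A'$ is such a learner. We may take $d$ and $\gamma$ to be rational. Set
$$t=\lceil(d\log n+4)/\gamma\rceil,\qquad\epsilon=2^{-t}.$$
For large $\lambda$ we have $t\le\lambda$, and $A'$ runs in time $\mathrm{poly}(n)$. Given draws from $ROOT_K$, we simulate draws from $D=RARE_{K,t}$ and abort if the index $at$ comes up. The probability of aborting is at most
$$n^d\,2^{(a-\gamma)t}\,2^{-at}\le1/16.$$
So for every admissible $K$ we obtain an $\epsilon$-good hypothesis $Q$ with probability at least $9/10-1/16>4/5$.

Define $Q'[(K,w)]=Q[(K,t,t,w)]$, and let $Q'$ vanish on strings that do not begin with $K$. The points with $j=t$ contribute exactly $\epsilon\,(KL(ROOT_K\|Q')-t)$ to $KL(D\|Q)$. By the log-sum inequality, the other points contribute at least $(1-\epsilon)\log(1-\epsilon)\ge-2\epsilon$. Since $KL(D\|Q)\le\epsilon$, we get
$$KL(ROOT_K\|Q')\le t+3=O(\log n).$$

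If $Q$ is given by an evaluator, then $Q'$ is an evaluator of total weight at most one. This contradicts Theorem 6(4) with $p=4/5$.

If $Q$ is given by a generator, map each output $(K,t,t,w)$ to $(K,w)$ and every other output to a fixed string. The resulting generator gives each string at least its weight under $Q'$, so it is $(t+3)$-good. This contradicts Theorem 6(3). ■

## 6 Discussion

A common way to turn a compressor into a model is to charge a new item the amount by which it lengthens the compressed file [5]. For our code this charge is exactly right on the support: every example after the first adds $h$ bits and has probability $2^{-h}$. The code can also be updated one example at a time, by appending $x$ and rewriting $\tau$. Under Φ-hiding, Theorem 6 shows that even such a code cannot be efficiently turned into a sampler or a normalized model.

The bound for evaluators rests on normalization. The circuit that assigns weight $2^{-h}$ to every $(K,x,\sigma)$ with $\sigma^{P_x}=y$ is correct on all real examples. On a planted key it fails only because its total weight is exponentially large. Without a bound on total weight, the constant $2^{-h}$ would already have zero error. Our results also leave intact the form of the razor in which the compressor outputs a short normalized evaluator that fits the sample nearly as well as the target does.

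Two questions remain. Can the separation be based on one-way functions, as the hypothesis size bounds of [14, 17] are? And under Φ-hiding, can an efficiently learnable class with an efficient code of redundancy $\mathrm{poly}(n)$ still require hypotheses of size polynomial in $1/\epsilon$?

## A Proof of Claim 8

A uniform affine map is specified by its linear part $M$ and its value at $u^*$, and these are independent and uniform. Consider a uniform list that contains a prime. Given the position of its first prime and all its other entries, that prime is uniform among the $\ell$-bit primes. Replacing it by the uniform prime $e$ therefore leaves $f$ uniform. When $b=0$ the modulus is independent of $e$, and hence of $f$.

By the prime number theorem, for large $\ell$ at least a $1/\ell$ fraction of the $\ell$-bit integers are prime. A uniform list thus has no prime with probability at most $(1-1/\ell)^{\ell^2}\le2^{-\ell}$. Its first prime equals any given prime with probability at most $\xi=\ell\,2^{1-\ell}$.

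The values of $f$ at two distinct points are independent. For $u\ne u^*$, the list $f(u)=f(u^*)+M(u-u^*)$ is uniform and independent of $N$, for either value of $b$. Also $\varphi(N)$ has at most $\lambda$ prime factors. So the probability that some list has no prime, that two of the primes coincide, or that some $e_u$ with $u\neq u^*$ divides $\varphi(N)$ is at most
$$|V|\,2^{-\ell}+|V|^2\xi+|V|\,\lambda\,\xi.$$
This is negligible because $|V|\le2^{\ell/4+1}$.

Finally, if $b=0$ then $e$ divides $\varphi(N)$ with probability at most $\lambda\xi$. If $b=1$, then by Assumption 5 it divides $\varphi(N)$ exactly once, except with negligible probability. ■
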